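# Thermal relaxation on Gaussian systems can extract a submodel from four but not always from five, and a signed rule handles any number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amaldi and Mattavelli proposed to find piecewise linear structure by repeatedly extracting consistent subsystems with a thermal relaxation method. Its main attraction is that no submodel has to explain a majority of the data. We determine how far this holds when the rows are standard Gaussian in n unknowns, the labels are independent of the rows, the noise is small, and each equation is used once.

For a fixed geometry of at most three submodels, or of four with almost any weights, the thermal rule reaches a submodel from any start in the unit ball in n·polylog(n) steps. For the remaining geometries of four noiseless submodels, a schedule with reheating needs polynomially many steps.

For an open set of geometries of five noiseless submodels, there is a lower bound of exp(Ω(√n)) steps from a central start. It covers every method that moves towards the current hyperplane by an amount depending on the residual and the past.

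A signed rule, which sometimes moves away from the hyperplane, handles any fixed number k of submodels in n·polylog(n) steps, with a constant exponential in k log k for balanced, well-separated submodels. On noiseless data, greedy extraction with this rule returns a minimum partition.

## 1 Introduction

Estimation tasks involving discontinuities often produce a linear system whose equations come from several linear models. Amaldi and Mattavelli [1] formulated the recovery of these models as MIN PCS, the problem of partitioning a system into a minimum number of consistent subsystems, and proved it NP-hard. Their heuristic extracts one large consistent subsystem at a time. It uses a relaxation method whose steps decrease exponentially with the violation, as in the thermal perceptron [2].

The method stores one vector and spends O(n) operations on each equation. In the experiments of [1] it also succeeds when no submodel is dominant, which is where robust regression breaks down. To our knowledge this behavior has not been proved, and its limits are not known. A randomized variant eventually visits an optimal solution [3], but without a polynomial time bound. Guarantees for other local methods assume a dominant submodel [4, 5], two symmetric submodels [6], or a starting point near the answer [7].

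In this paper we locate the limit of relaxation methods for Gaussian rows with independent labels, and we show how to pass it. Section 2 describes the model and the algorithm. Section 3 shows that the thermal rule converges globally for up to four submodels. The reason is that at low temperature it climbs a Coulomb potential. Section 4 shows that five submodels can defeat every relaxation method, whatever its schedule. Section 5 gives a signed rule for any number of submodels and applies it to MIN PCS. Section 6 compares the results with earlier work, and Section 7 lists what remains open. The longer proofs are in the Appendix.

## 2 Piecewise linear data and relaxation methods

Let $u_1,\dots,u_k$ lie in the unit ball of $\mathbf R^n$, at mutual distances at least $\Delta\in(0,1]$. Let $w_1,\dots,w_k\ge\alpha$ be weights with sum 1. We write $\mathcal A$ for the affine hull of the $u_j$ and $d\le k-1$ for its dimension.

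> RANDOM MIN PCS: Each equation $a\cdot x=b$ is drawn independently. The row $a$ is standard Gaussian, the label equals $j$ with probability $w_j$, and the noise $\nu$ has a fixed law on $[-\varepsilon,\varepsilon]$. These three are independent, and $b=a\cdot u_j+\nu$. Given the equations without their labels, find the $u_j$.

At step $t$, a method reads a new equation, computes the residual $r_t=b_t-a_t\cdot x_t$, and sets

$$x_{t+1}=x_t+\delta_t a_t. \tag{1}$$

We call it a *relaxation method* if $\delta_t r_t\ge0$ and $\delta_t$ depends only on $r_t$, the earlier equations and independent random bits.

The *thermal rule* of [1], with temperature $T$ and gain $\mu$, is $\delta_t=\mu T\psi_T(r_t)$, where

$$\psi_T(r)=\operatorname{sgn}(r)\,e^{-(|r|-\varepsilon)/T}\ \text{ if } |r|>\varepsilon,\qquad \psi_T(r)=0\ \text{ otherwise}. \tag{2}$$

In [1] the gain is the inverse of the initial temperature and the cooling is linear. We use a small gain and geometric cooling.

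**Algorithm 1**

Initialization: pick any $x$ with $\|x\|\le1$, and choose $T,\mu,N,I$

**repeat** $I$ times

&emsp;**repeat** $2N$ times: read a new equation $(a,b)$ and set $x=x+\mu T\,\psi_T(b-a\cdot x)\,a$

&emsp;Set $T=T/2$

**return** $x$

## 3 Global convergence of the thermal rule

For noiseless data, the residual at $x$ is a mixture of centered Gaussians with standard deviations $\|x-u_j\|$. Its density at zero is proportional to

$$V(x)=\sum_j \frac{w_j}{\|x-u_j\|}. \tag{3}$$

At low temperature the mean thermal step is nearly a multiple of $\nabla V$. Along $\mathcal A$, the Laplacian of $V$ is $(3-d)\sum_j w_j\|x-u_j\|^{-3}$. For $d\le3$, the maximum principle therefore rules out local maxima other than the poles $u_j$. This is Earnshaw's theorem.

To quantify it, for $y\in\mathcal A\setminus\{u_1,\dots,u_k\}$ put

$$m(y)=\max\{\|\nabla V(y)\|,\ \lambda_{\max}(\nabla^2V(y))\},$$

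with derivatives taken along $\mathcal A$. The *margin* of the model is the infimum of $m(y)$ over $\|y\|\le20$. It is $+\infty$ if $k=1$.

For $d\in\{1,2\}$, the Laplacian shows that the margin is at least $21^{-3}/2>10^{-5}$.

For $d=3$, the Hessian has trace zero, so the margin vanishes only if the gradient and the Hessian vanish at the same point. This does not happen for almost every choice of weights. Indeed, the vectors $u_j-y$ span the direction space of $\mathcal A$, so $(y,w)\mapsto\nabla V(y)$ is a submersion. By parametric transversality, all critical points are nondegenerate for almost every $w$.

**Theorem 2** *Suppose that $d\le3$, which holds in particular if $k\le4$. Let $\xi,\beta\in(0,1)$.*

*(a) Suppose that the margin is at least $\gamma\in(0,1]$, and put $K=2\log(en/\xi)/(\alpha\Delta\beta\gamma)$. There are an absolute constant $C$ and parameters depending only on $n,\alpha,\Delta,\beta,\gamma,\xi$ with the following property. If $\varepsilon\le\xi K^{-C}$, then Algorithm 1 with the thermal rule reads at most $nK^C$ equations and, with probability at least $1-\beta$, returns a point within $\xi$ of some $u_j$.*

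*(b) Let $\varepsilon=0$, and fix the weights and the mutual distances, with no assumption on the margin. There is a constant $C$, depending only on these, such that the following holds for all large $n$. From any start in the unit ball, a randomized schedule of at most $(n\log(e/\xi))^C$ thermal updates, some at infinite temperature, ends within $\xi$ of some $u_j$ with probability at least $1-1/n$.*

Part (b) covers, for example, four orthonormal vectors with equal weights, whose margin is zero. In both parts, the submodel found need not be the heaviest one.

## 4 The limit of relaxation methods

Let $\bar u=\sum_j w_ju_j$ and $\rho=\max_j\|u_j-\bar u\|$, and assume $\rho>0$. Let $P$ be the orthogonal projection onto the direction space of $\mathcal A$.

**Theorem 3** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\le\sqrt n/4$ and $\varepsilon=0$. Suppose that*

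$$\|u_j-\bar u\|^2\ge(1-c)\rho^2\ \text{ for all } j,\qquad \sum_j w_j(u_j-\bar u)(u_j-\bar u)^{\top}\preceq 0.3\,\rho^2\,\mathrm{Id},$$

*and that $\|P(x_0-\bar u)\|^2\le c\,(\rho^2+\|(\mathrm{Id}-P)(x_0-\bar u)\|^2)$. Then every relaxation method comes within $\rho/2$ of some $u_j$ during its first $N$ steps with probability at most $Ne^{-c\sqrt n}$.*

For $k$ orthonormal vectors with equal weights, the covariance has norm $\rho^2/(k-1)$. The theorem therefore applies from $x_0=0$ when $k=5$, and also to all nearby vectors and weights. In particular, it applies with high probability to five independent random unit vectors with equal weights.

The theorem allows arbitrary temperatures, gains, reheating and adaptation to past equations. It does not cover repeated passes over the same equations.

## 5 A signed rule and the greedy strategy

### 5.1 Extraction of one submodel

The Coulomb potential decays too slowly to be subharmonic in more than three dimensions. Faster decay can be obtained by letting the steps change sign. For odd $s=2l+1$, define the *signed rule of order $s$* by replacing (2) with

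$$\psi_T(r)=\frac{(-1)^l}{(2l-1)!!}\,\mathrm{He}_s(r/T)\,e^{-r^2/2T^2}, \tag{4}$$

where $\mathrm{He}_s$ is the monic Hermite polynomial for the standard Gaussian. For example, $s=3$ gives $(3v-v^3)e^{-v^2/2}$ with $v=r/T$. This rule moves towards nearby hyperplanes and away from more distant ones.

**Theorem 4** *Let $s\ge d-1$ be a positive odd integer; $s\ge k-2$ suffices. Let $\xi,\beta\in(0,1)$, and put $K=(2s/(\alpha\Delta))^s\log(en/\xi)/\beta$. There are an absolute constant $C$ and parameters depending only on $n,s,\alpha,\Delta,\beta,\xi$ with the following property. If $\varepsilon\le\xi K^{-C}$, then Algorithm 1 with the signed rule reads at most $nK^C$ equations and, with probability at least $1-\beta$, returns a point within $\xi$ of some $u_j$.*

No margin is needed here. By Theorem 3, no rule of the form $\delta_t=\delta_t(r_t)$ without sign changes has such a guarantee.

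### 5.2 Properties of the greedy strategy

The greedy strategy runs Algorithm 1, removes the equations that the result nearly satisfies, and repeats until no equation is left.

**Corollary 5** *Let $\varepsilon=0$. Use either the thermal rule with $k\le4$ and margin at least $\gamma\in(0,10^{-5}]$, setting $s=1$, or the signed rule of order $s\ge k-2$, setting $\gamma=1$. There is an absolute constant $C$ such that the following holds for a system of*

$$p\ \ge\ n\left[(2s/(\alpha\Delta))^s\log(ep)/(\beta\gamma)\right]^C$$

*equations. With probability at least $1-\beta$, the greedy strategy returns the partition by labels, and this is a minimum partition into consistent subsystems. It uses $O(knp)$ arithmetic operations and at most $p$ evaluations of $\psi_T$.*

## 6 Comparison with some alternative approaches

### 6.1 Robust regression

Quantile Kaczmarz methods [4, 5] are the closest algorithms with global guarantees. They tolerate arbitrary corruptions, but need most equations to come from one model. Theorems 2 and 4 need no dominant model, but assume that every equation belongs to some submodel.

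### 6.2 Mixture models

EM converges globally for two symmetric regressions [6] and locally for more [7]. Methods based on moments or spectral computations handle general $k$ [8, 9, 10], and a recent preprint gives a polynomial time algorithm [11]. We do not improve their dependence on $k$. Our results concern what a single vector, updated one equation at a time, can achieve without a special initialization. Oscillating functions of the residual were used to isolate the nearest submodel by Chen, Li and Song [9].

### 6.3 Potential methods

The potential (3) is, up to normalization, the expected Hough accumulator in the limit of small cells. Harmonic potentials have been used to exclude spurious optima in associative memories [12] and in neural network training [13]. In those works the potential or the activation is designed for that purpose, as it is in (4). For rule (2), it arises from the existing algorithm.

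Our analysis of saddle points adapts the two-trajectory argument of Jin et al. [14], without added noise. The reduction to a few summary coordinates is also used for phase retrieval by Tan and Vershynin [15].

## 7 Concluding remarks

For Gaussian rows with independent labels and one pass over the data, four is the largest number of noiseless submodels for which relaxation methods succeed in polynomial time on every fixed geometry. The signed rule removes this limit at a cost nearly linear in $n$.

The exponents in our bounds have not been optimized. The results do not cover labels determined by regions of an image, non-Gaussian rows, or repeated passes over a small system. We also do not know whether a rule of the form (1) with O(n) memory can have cost polynomial in $k$.

## Appendix

### The mean field

We treat both rules together, with $s=1$ for the thermal rule and $\gamma=1$ for the signed rule. Put $K=(2s/(\alpha\Delta))^s\log(en/\xi)/(\beta\gamma)$. After rounding up a fixed power of $K$, we may assume that $K$ is an integer larger than any required absolute constant. Note that $d\le k\le K$.

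The notations $K^{O(1)}$ and $K^{-O(1)}$ stand for upper and lower bounds with absolute exponents. These exponents do not depend on the constants $C_1\ll C_2\ll C_3\ll C_4$, which are chosen afterwards in this order. Set

$$t_0=K^{C_1},\quad \theta=K^{-C_2},\quad \eta=K^{-C_4}/n,\quad \tau=t_0/\eta,\quad N=K^{C_3}/\eta,\quad D=\alpha\Delta/100.$$

For the thermal rule, take $T=c\gamma D^3$ with $c$ a small absolute constant. For the signed rule, take $T=D/(8\sqrt s)$. In both cases take $\mu=\eta/T^2$.

We can write $\psi_T=-Tf'$ with $|f|\le1$ and $|f'|\le\sqrt s/T$:

- For the thermal rule, $f(r)=e^{-(|r|-\varepsilon)_+/T}$.
- For the signed rule, $f(r)=\mathbb E\cos(\omega r/T)$, where $\omega^2$ is chi-squared with $s$ degrees of freedom. Differentiating the Fourier transform of the Gaussian $s$ times gives (4).

One step is then $x\mapsto x+\eta G$ with $G=-f'(r)a$. Away from the $u_j$ we have $\mathbb E\,G=\nabla\Phi(x)$, where

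$$\Phi(x)=\mathbb E f(b-a\cdot x)=\sum_j w_j\varphi(\|x-u_j\|^2),\qquad \varphi(R)=\mathbb E f(\sqrt R\,g+\nu),$$

and $g$ is a standard Gaussian variable. Differentiating the Gaussian density shows that any bounded $h$ satisfies

$$R^i\,\Big|\frac{d^i}{dR^i}\,\mathbb E\,h(\sqrt R\,g)\Big|=O(\|h\|_\infty)\qquad(i\le3). \tag{5}$$

So the first three derivatives of $\Phi$ are $K^{O(1)}$ at distance at least $D/4$ from the $u_j$. Let

$$\Gamma=\{y\in\mathcal A:\ \|y\|\le20,\ \|y-u_j\|\ge D/2\text{ for all }j\}.$$

**Lemma 6** *Suppose that $\varepsilon\le TK^{-C_0}$, with $C_0$ a large absolute constant.*

1. *$\varphi'(R)\le-K^{-O(1)}$ for $(D/4)^2\le R\le21^2$.*
2. *$(x-u_j)\cdot\nabla\Phi(x)\le-K^{-O(1)}$ for $D/4\le\|x-u_j\|\le2D$. This does not require $\|u_j\|\le1$.*
3. *For the thermal rule, $\Phi/(\sqrt{2/\pi}\,T)$ and $V$ differ by at most $\gamma/2$, as do their first two derivatives, at distance at least $D/2$ from the $u_j$.*
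4. *Let $y\in\Gamma$, and for the thermal rule assume $m(y)\ge\gamma$. Then $\|\nabla\Phi(y)\|\ge K^{-O(1)}$, or the Hessian of $\Phi$ along $\mathcal A$ has an eigenvalue at least $K^{-O(1)}$.*

*Proof.* Noise and tolerance change the averaged kernel by $O(\varepsilon\sqrt s/T)$ in the supremum norm. By (5), it suffices to prove the claims for $\varepsilon=0$ with some slack. In that case, for the thermal and signed rules respectively,

$$\varphi(R)=\sqrt{2/\pi}\,\frac{T}{\sqrt R}\int_0^\infty e^{-v}e^{-v^2T^2/2R}\,dv,\qquad \varphi(R)=(1+R/T^2)^{-s/2}.$$

The first expression is $\sqrt{2/\pi}\,TR^{-1/2}(1+O(T^2/R))$, with the same relative error for its first two derivatives. This gives claim 3, and claim 4 for the thermal rule.

For both rules and $r\ge D/4$, the force $-2r\varphi'(r^2)$ is within a factor 2 of $c_*sT^sr^{-s-1}$, where $c_*$ is $\sqrt{2/\pi}$ or 1. This gives claim 1.

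In claim 2, the other submodels are at distance at least $\Delta/2$ from $x$. The weighted force of $u_j$ therefore exceeds their total by a factor of at least $(\alpha/4)(\Delta/4D)^{s+1}\ge2$.

For the signed rule, the Laplacian of $\varphi(\|y-u_j\|^2)$ along $\mathcal A$ is

$$sT^s(T^2+R)^{-s/2-2}\,[(s+2-d)R-dT^2],\qquad R=\|y-u_j\|^2.$$

On $\Gamma$ the bracket is at least $R/2$, because $d\le s+1$. This gives claim 4. ∎

### Staying near a point

**Lemma 7** *Let $\rho\in[D,8]$. Suppose that $(x-o)\cdot\nabla\Phi(x)\le-K^{-O(1)}$ whenever $\rho/4\le\|x-o\|\le2\rho$, and that $\|x_0-o\|\le3\rho/2$. Except with probability $K^{-3}$, the quantity $Y_t=\|x_t-o\|^2$ satisfies*

$$Y_t\le\max(Y_0,\rho^2/16)+\rho^2/10\quad(t\le2N),\qquad Y_t\le\rho^2/4\quad(N\le t\le2N).$$

*Proof.* Stop when $Y_t>4\rho^2$. The increment of $Y_t$ is $2\eta G\cdot(x_t-o)+\eta^2\|G\|^2$. Its conditional mean is at most $\eta K^{O(1)}$ everywhere, and at most $-\eta K^{-O(1)}$ in the annulus. Its conditional variance is at most $\eta^2K^{O(1)}$.

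By Doob's inequality, the martingale part stays below $\rho^2/100$ in absolute value, except with probability $N\eta^2K^{O(1)}\le K^{-3}$. Assume that it does.

If $Y_{t'}\le\rho^2/16$ for some $t'\le t$, the last such $t'$ gives $Y_t\le\rho^2/16+\rho^2/10$. Otherwise $Y_t\le Y_0+\rho^2/100-t\eta K^{-O(1)}$, which is impossible for $t\ge N$. In both cases $Y_t<4\rho^2$, so the process is never stopped. ∎

By Lemma 6, this applies to $(o,\rho)=(u_j,D)$ and to $(o,\rho)=(0,8)$.

### Escape from saddle points

Let $\Omega=\{x:\|x\|\le16,\ \|x-u_j\|>D\text{ for all }j\}$. For the thermal rule, call $x$ *stuck* if it is within $\gamma$ of some $y\in\Gamma$ with $m(y)<\gamma$. For the signed rule, no point is stuck.

Divide the first $2N$ steps into epochs of $\tau$ steps. An epoch is *active* if its starting point is not stuck and all iterates up to that point lie in $\Omega$.

**Lemma 8** *The expected number of active epochs is at most $K^{-3}N/\tau$.*

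*Proof. Step 1: total energy.* Multiply $\varphi$ by a smooth cutoff that is 0 for $R\le(D/4)^2$ and 1 for $R\ge(D/3)^2$. The resulting $\tilde\Phi$ has $|\tilde\Phi|\le1$ and Hessian $K^{O(1)}$ everywhere. While $x_t$ is at distance at least $D/2$ from all $u_j$,

$$\tilde\Phi(x_{t+1})\ge\tilde\Phi(x_t)+\eta\nabla\Phi(x_t)\cdot G_t-K^{O(1)}\eta^2\|G_t\|^2. \tag{6}$$

Call $\sum_t\eta\|\nabla\Phi(x_t)\|^2$ the *energy*. By (6), its expectation up to time $2N$, or until the distance condition first fails, is at most $2+N\eta^2nK^{O(1)}\le3$.

Consider an epoch starting at a point $x\in\Omega$ that is not stuck, and stop it when it leaves the ball $B$ of radius $\theta$ about $x$. We claim that, with probability $K^{-O(1)}$, it accumulates energy at least $\theta^2/(4t_0)$. The claim bounds the expected number of active epochs by $K^{O(1)}t_0/\theta^2$, which proves the lemma.

By Doob's inequality, the partial sums of $\eta(G_t-\nabla\Phi(x_t))$ stay below $\theta/2$ in norm, except with probability $K^{C_1+2C_2-C_4+O(1)}$. On that event, leaving $B$ requires energy at least $\theta^2/(4t_0)$, by Cauchy–Schwarz. If $\|\nabla\Phi\|\ge\theta$ throughout $B$, then staying in $B$ also gives that much energy.

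We may therefore assume that $\|\nabla\Phi\|\le K^{O(1)}\theta$ on $B$. It remains to show that the epoch leaves $B$ with probability $K^{-O(1)}$.

*Step 2: reduced coordinates.* Write a point as $y+z$, with $y$ its projection on $\mathcal A$, and put $q=\|z\|^2$. Then

$$\Phi=U(y,q)=\sum_jw_j\varphi(\|y-u_j\|^2+q).$$

The component of $\nabla\Phi$ normal to $\mathcal A$ is $2U_qz$. By Lemma 6(1), $\|z\|\le K^{O(1)}\theta$ on $B$.

Hence the projection $y_0$ of $x$ lies in $\Gamma$ and is within $\gamma$ of $x$. Since $x$ is not stuck, Lemma 6(4) shows that $H=\nabla_y^2U(y_0,0)$ has largest eigenvalue $\lambda\ge K^{-O(1)}$. Let $v$ be a corresponding unit eigenvector.

Let $G_\parallel$ and $G_\perp$ be the components of $G$ along and normal to $\mathcal A$. The increment of $\zeta=(y,q)$ is

$$\eta\,(G_\parallel,\ 2z\cdot G+\eta\|G_\perp\|^2).$$

All but at most one of the normal coordinates of $a$ are independent of $r$. The mean increment is therefore $\eta F(\zeta)$, up to an error $\eta^2K^{O(1)}$, where

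$$F=(\nabla_yU,\ 4qU_q+\eta(n-d)Q),\qquad Q(y,q)=\mathbb E f'(r)^2.$$

By (5), $Q$ has derivatives $K^{O(1)}$. On the convex hull of the reduced states of $B$, the Jacobian of $F$ is thus within $K^{O(1)}\theta$ of

$$J=\begin{pmatrix}H&h\\0&-\kappa\end{pmatrix},\qquad h=\nabla_yU_q(y_0,0),\quad \kappa=-4U_q(y_0,0)\ge K^{-O(1)}.$$

Put $A_t=(1+\eta\lambda)^t$. The triangular form gives $\|(\mathrm{Id}+\eta J)^t\|\le K^{O(1)}A_t$. The functional

$$\ell(y,q)=v\cdot y+\frac{v\cdot h}{\lambda+\kappa}\,q$$

satisfies $\ell J=\lambda\ell$ and has norm $K^{O(1)}$.

*Step 3: the noise in direction $\ell$.* We have $2\sqrt R\,\varphi'(R)=\mathbb E[f'(\sqrt R\,g+\nu)g]$. Cauchy–Schwarz and Lemma 6(1) then give $Q\ge K^{-O(1)}$ on $B$.

For a unit vector $v'$ and $\sigma>0$, we have $\Pr(|a\cdot v'|\le\sigma)\le\sigma$. Taking $\sigma=Q/(2\|f'\|_\infty^2)$ gives

$$\mathbb E(G\cdot v')^2\ge\sigma^2Q/2\ge K^{-O(1)}.$$

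The increment of $\ell(\zeta)$, divided by $\eta$, is $G\cdot(v+c'z)$ for a scalar $c'$, plus a term of $L^2$ norm $\eta nK^{O(1)}$. Here $\|v+c'z\|\ge1$, and $\nabla\Phi$ is small on $B$. So this normalized increment has variance at least $K^{-O(1)}$.

*Step 4: two copies.* Run two independent copies from $x$, and let $X_t$ be the difference of their reduced states. While both are in $B$,

$$X_{t+1}=(\mathrm{Id}+\eta J)X_t+\eta E_tX_t+\eta^2e_t+\eta h_t,\qquad X_0=0.$$

Here $\|E_t\|\le K^{O(1)}\theta$ and $\|e_t\|\le K^{O(1)}$. The $h_t$ are martingale differences with conditional fourth moments $K^{O(1)}$, and $\ell(h_t)$ has conditional variance at least $K^{-O(1)}$. After either copy leaves $B$, continue the recursion with $E_t=0$, $e_t=0$ and $h_t=\pm(v,0)$, using independent random signs.

Solving the recursion and using $\sum_iA_i^{-1}\le K^{O(1)}/\eta$ gives

$$\|X_t/A_t\|_{L^2}\le K^{O(1)}\sqrt\eta+K^{O(1)}\theta t_0\max_{i<t}\|X_i/A_i\|_{L^2}\qquad(t\le\tau).$$

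Since $C_2\gg C_1$, it follows that $\|X_t/A_t\|_{L^2}\le K^{O(1)}\sqrt\eta$. Consequently $\ell(X_\tau)/A_\tau=Z+Z'$, where

$$Z=\sum_{i<\tau}\eta\,\ell(h_i)/A_{i+1},\qquad \|Z'\|_{L^2}\le K^{O(1)}(\theta t_0\sqrt\eta+\eta).$$

Orthogonality of martingale differences gives $\mathbb EZ^2\ge K^{-O(1)}\eta$. Burkholder's inequality gives $\mathbb EZ^4\le K^{O(1)}\eta^2$. By Paley–Zygmund for $Z$ and Chebyshev for $Z'$, with probability $K^{-O(1)}$ we have

$$|\ell(X_\tau)|\ge K^{-O(1)}\sqrt\eta\,A_\tau.$$

Now $A_\tau\ge e^{\lambda t_0/2}\ge e^{K^2}$ and $\log n\le K$. The right side is therefore too large for both copies to have stayed in $B$. The copies have the same law, so each leaves $B$ with probability $K^{-O(1)}$. ∎

### Proof of Theorems 2(a) and 4

No point is stuck. By Lemma 8, the iterates leave $\Omega$ by time $N$, except with probability $K^{-3}$. By Lemma 7 with $o=0$, they do so by coming within $D$ of some $u_j$, except with a further probability $K^{-3}$. By Lemma 7 with $o=u_j$, the first stage then ends within $D/2$ of $u_j$.

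Number the stages from 0. Multiplying $x$, $b$, the $u_j$ and the noise by $2^i$ turns stage $i$ into a stage at the initial temperature with tolerance $2^i\varepsilon$. Lemmas 6(2) and 7 show that it halves the bound on the distance to $u_j$, provided that $2^i\varepsilon\le TK^{-C_0}$.

Take $I=\lceil\log_2(1/\xi)\rceil\le2K$. The final distance is at most $\xi$, the failure probability is $O(K^{-2})\le\beta$, and the number of steps is $2NI\le nK^C$. ∎

### Proof of Theorem 2(b)

By part (a), we may assume $d=3$. In this proof, constants depend on the weights and mutual distances. They can be chosen independently of $n$, because $\Gamma$ lies within distance 21 of $u_1$.

We use two facts about semialgebraic functions [16]. A smooth semialgebraic function has finitely many critical values. If $F_1,F_2$ are continuous and semialgebraic on a compact set, and $F_1$ vanishes wherever $F_2$ does, then $|F_1|=O(|F_2|^{b})$ for some $b\in(0,1]$.

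It follows that, at a stuck point, $V$ is within $O(\gamma^b)$ of a critical value of $V|_{\mathcal A}$. We call this critical value the *level* of the point. Also, $V|_{\mathcal A}$ is analytic and nonconstant off the poles. By compactness, there is an $L$ such that, at each point of $\Gamma$, some derivative of order between 1 and $L$ has norm bounded below by a positive constant.

Put $\sigma=n^{-3}$, $\gamma=\sigma^{(L+1)/b}$ and $\beta=n^{-2}$, and use the parameters above.

- A *cold run* consists of $N$ steps at temperature $T$, followed by a uniformly random number of epochs between 0 and $N/\tau-1$.
- A *kick* is one update $x\mapsto x+\sigma\operatorname{sgn}(r)a$. This is the thermal rule at infinite temperature with $\mu T=\sigma$.

The schedule alternates $n$ cold runs with kicks and then applies Algorithm 1.

Except with probability $O(K^{-3})+e^{-\Omega(n)}$ per round, the following statements hold.

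- The kick has length at most $2\sigma\sqrt n$.
- The iterates stay in the ball of radius 16. Once they come within $D$ of some $u_j$, they stay within $3D/2$ of it (Lemma 7). We call this *capture*.
- Without capture, the cold run ends at a stuck point (Lemma 8).
- Before capture, $V$ decreases by at most $2\gamma$ over any part of a cold run. This follows from (6), the Doob and Markov inequalities, and Lemma 6(3).
- The partial sums of $\eta(G_t-\mathbb E[G_t\mid x_t])$ in the run have norm at most $\gamma$.

A kick from a stuck point changes $V$ by $o(1)$, so the level never decreases. We show that each round raises the level or leads to capture with probability $\Omega(1)$.

Let the kick start within $\gamma$ of $y\in\Gamma$ with $m(y)<\gamma$. Since the Hessian at $y$ has trace zero, its norm is at most $2\gamma$.

The degree-$L$ Taylor polynomial of $v\mapsto V(y+\sigma v)-V(y)$ is harmonic, vanishes at 0, and has norm $\Omega(\sigma^L)$. A nonzero harmonic polynomial vanishing at 0 is positive somewhere in the unit ball. By compactness of the unit sphere of such polynomials, there is a ball $B'\subset\mathcal A$ of radius $\Omega(\sigma)$, within distance $\sigma$ of $y$, on which

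$$V\ge V(y)+\Omega(\sigma^L).$$

Every critical point of $V$ is a convex combination of all the $u_j$ with positive coefficients. For large $n$, the projection of the current iterate therefore lies in the relative interior of their convex hull. Every vector along $\mathcal A$ then has nonnegative inner product with the direction from that projection to some $u_j$. Hence the density of $\operatorname{sgn}(r)Pa$ is at least $\alpha$ times the Gaussian density. With probability $\Omega(1)$, the projection lands in the ball concentric with $B'$ of half its radius.

Now follow the next $\lceil n/(T\eta)\rceil\le N$ cold steps, stopping if the projection leaves $B'$ or $\|z\|$ exceeds $3\sigma\sqrt n$.

The normal component has drift $-\eta\kappa_tz$ with $\kappa_t=\Omega(T)$. By summation by parts, the noise contributes at most $2\gamma$ to it. So $\|z\|$ stays below $3\sigma\sqrt n$ and ends at $O(\gamma)$.

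The drift of the projection is $O(T\eta\sigma^2n)$ per step, by Lemma 6(3) and the bounds on the derivatives at $y$. Its total displacement is $O(\sigma^2n^2+\gamma)=o(\sigma)$, so it stays in $B'$.

After these steps, $V\ge V(y)+\Omega(\sigma^L)$. Since $\gamma^b=\sigma^{L+1}$, the next level is strictly higher, unless capture occurs.

There are boundedly many levels, so capture occurs within $n$ rounds except with probability $o(1/n)$. Lemma 7 then applies to every stage of Algorithm 1, as in the preceding proof. Finally, $K$ is polynomial in $n\log(e/\xi)$, which gives the bound on the number of steps. ∎

### Proof of Theorem 3

Translate and rescale so that $\bar u=0$ and $\rho=1$. Write $x=y+z$ with $y=Px$, and put

$$S=1+\|z\|^2,\qquad W(x)=\|y\|^2/S,\qquad R_j=\|x-u_j\|^2.$$

Fix a small absolute constant $v>0$, and take $c\le v/20$. Initially $W\le v/2$, whereas $W>v$ within distance $1/2$ of any $u_j$. While $W\le v$, we have $S/2\le R_j\le2S$.

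*Step 1: the sign of the drift.* Direct differentiation gives

$$\nabla W(x)\cdot(u_j-x)=\frac2S\,(u_j\cdot y-W).$$

We claim that, for $v/2\le W\le v$ and every real $r$,

$$\sum_jw_jR_j^{-3/2}e^{-r^2/2R_j}(u_j\cdot y-W)\le0. \tag{7}$$

Put $R=S+\|y\|^2-2W$ and $D_j=R-R_j$. Then

$$D_j=2(u_j\cdot y-W)+1-\|u_j\|^2\ge2(u_j\cdot y-W).$$

Since $e^{-r^2/2R}$ increases with $R$, we have $e^{-r^2/2R_j}D_j\le e^{-r^2/2R}D_j$ for either sign of $D_j$. It thus suffices to show that $\sum_jw_jD_j(1-D_j/R)^{-3/2}\le0$.

We have $R=S(1+O(v))$ and $D_j/R=O(\sqrt v)$. The hypotheses give

$$\sum_jw_jD_j\le-2W+c,\qquad \sum_jw_jD_j^2\le1.2\,WS\,(1+O(\sqrt v)).$$

Expanding the power, the sum is at most $-2W+c+1.8W+O(v^{3/2})$. This is negative for small $v$, which proves (7).

*Step 2: good steps.* Condition on the past and on the residual $r$. This fixes the multiplier $\delta$, and $\delta r\ge0$. The label has conditional law $\pi_j\propto w_jR_j^{-1/2}e^{-r^2/2R_j}$. Given the label,

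$$a=\frac r{R_j}(u_j-x)+\Pi_j\,g,$$

where $g$ is an independent standard Gaussian vector and $\Pi_j$ projects orthogonally to $u_j-x$.

Let $E$ be the span of $\mathcal A$ and $z$, and put $M=n^{1/4}$. Call the step *good* if

- $|r|\le M\sqrt S$,
- the projection of $g$ on $E$ has norm at most $M$, and
- the rest of $g$ has squared norm in $[n/2,2n]$.

A step is bad with probability $e^{-\Omega(\sqrt n)}$. The condition on $g$ is symmetric and does not involve $j$.

In a good step, $a=a_E+a'$ with $a_E\in E$, $\|a_E\|\le3M$, $a'\perp E$ and $n/2\le\|a'\|^2\le2n$. Given $r$ and goodness, the mean of $a_E$ is $r\sum_j\pi_j(u_j-x)/R_j$. By (7), the mean of $\delta\,\nabla W\cdot a_E$ is therefore nonpositive when $v/2\le W\le v$.

*Step 3: long and short steps.* Put $l=|\delta|/\sqrt S$, and let $W'$ be the next value of $W$. In a good step,

$$W'\le\frac{(\sqrt W+3Ml)^2}{1-6Ml+l^2n/2},$$

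and the denominator is at least $1/2$ for large $n$.

If $l\ge100M/(vn)$, then $12Ml+9M^2l^2\le vl^2n/4$. This implies $W'\le\max(W,v/2)$.

If $l<100M/(vn)$, then $l^2n=O(Ml)$ and $Ml=O(n^{-1/2})$, with constants depending on $v$. Expanding the quotient that defines $W'$ gives

$$W'-W=\delta\,\nabla W\cdot a_E-Wl^2\|a'\|^2+O(M^2l^2),\qquad |W'-W|=O(Ml).$$

For $v/2\le W\le v$ and large $n$, the conditional mean of $W'-W$ is thus at most $-vl^2n/8$. Take $\lambda=c'\sqrt n$ with $c'$ small. Given $r$ and goodness,

$$\mathbb E\,e^{\lambda(W'-W)}\le1-\lambda vl^2n/8+O(\lambda^2M^2l^2)\le1.$$

If instead $W<v/2$, every good step gives $W'\le3v/4$. So for all $W\le v$,

$$\mathbb E\big[e^{\lambda W'}\mathbf 1_{\rm good}\big]\le e^{\lambda W}+e^{3\lambda v/4}.$$

Stop at the first bad step or when $W>v$. By Markov's inequality, the probability of stopping within $N$ steps is at most $(N+1)e^{-\lambda v/4}+Ne^{-\Omega(\sqrt n)}$. Decreasing $c$ if necessary proves the theorem. ∎

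### Proof of Corollary 5

Put $B=2\sqrt{np/\beta}$, $h=\alpha^2\beta\Delta/(4p)$ and $\xi=h/(2B)$. Except with probability $\beta/2$, every row satisfies $\|a\|\le B$ and $|a\cdot(u_i-u_j)|>h$ for all $i\ne j$. On this event, a point within $\xi$ of $u_j$ has residual at most $h/2$ on exactly the equations with label $j$. We use $h/2$ as the removal threshold.

Split the system into $\lfloor1/\alpha\rfloor$ blocks of nearly equal size. Use a fresh block in each round, skipping the equations already removed.

Compare this with an ideal run that skips equations according to their true labels. In the ideal run, each round sees independent equations from the remaining submodels, with weights still at least $\alpha$. For the thermal rule, all rounds after the first have $d\le2$. So Theorem 2(a) or Theorem 4 applies to every round, with failure probability $\alpha\beta/4$.

By Chebyshev's inequality and the assumption on $p$, except with probability $\beta/4$, each block has enough equations of each label for its round and each label occurs at least $kn$ times. On all these events the two runs agree, and they return the partition by labels. Each equation is tested against at most $k$ vectors, which gives the operation count.

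Finally, any $n$ rows are almost surely linearly independent. In a partition into fewer than $k$ consistent subsystems, each label $j$ would have $n$ equations in one subsystem, forcing its solution to be $u_j$. Two labels would then force different solutions on the same subsystem, a contradiction. ∎

## References

[1] E. Amaldi and M. Mattavelli. A combinatorial optimization approach to extract piecewise linear structure from nonlinear data and an application to optical flow segmentation. Manuscript, 1997.

[2] M. Frean. A "thermal" perceptron learning rule. *Neural Computation*, 4:946–957, 1992.

[3] E. Amaldi, P. Belotti, and R. Hauser. Randomized relaxation methods for the maximum feasible subsystem problem. *IPCO*, 2005.

[4] J. Haddock, D. Needell, E. Rebrova, and W. Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. *SIAM J. Matrix Anal. Appl.*, 43, 2022.

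[5] S. Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. arXiv:2107.05554.

[6] J. Kwon, W. Qian, C. Caramanis, Y. Chen, and D. Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*, 2019.

[7] J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. *AISTATS*, 2020.

[8] Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.

[9] S. Chen, J. Li, and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*, 2020.

[10] I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

[11] Learning mixtures of linear regressions in polynomial time. Preprint, arXiv:2612.50967.

[12] C. Bachmann, L. Cooper, A. Dembo, and O. Zeitouni. A relaxation model for memory with high storage density. *Proc. Natl. Acad. Sci. USA*, 84, 1987.

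[13] R. Panigrahy, A. Rahimi, S. Sachdeva, and Q. Zhang. Convergence results for neural networks via electrodynamics. *ITCS*, 2018.

[14] C. Jin, P. Netrapalli, R. Ge, S. Kakade, and M. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM*, 68, 2021.

[15] Y. S. Tan and R. Vershynin. Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. *J. Mach. Learn. Res.*, 24, 2023.

[16] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
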